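\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\A}{\mathcal{A}} \newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}} \newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}} \newcommand{\Hd}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}} \newcommand{\K}{\mathcal{K}}
\newcommand{\Pb}{\mathcal{P}} \newcommand{\Sb}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bR}{\mathbf{R}} \newcommand{\bY}{\mathbf{Y}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Reduced Grid of a Leaf-Probed Feeder\\
Is Its Sparsest Resistive Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

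\begin{document}
\maketitle

\begin{abstract}
Probing a radial feeder at all its leaves, and metering only the probing buses, reveals a tree known as the reduced grid. Many meshed networks produce the same data. This paper asks whether any of them does so with fewer lines. Under the linearized power flow model, the answer is negative for every such feeder and all line resistances. No resistive network, planar or not and with any number of hidden buses, fits the data with fewer lines than the reduced grid. The networks that tie with it are exactly its star--triangle transforms at non-adjacent hidden buses of degree three. If hidden buses are also costly, partial Kron reductions of the reduced grid are optimal within a factor of four in both counts. For feeders of bounded degree, a rank-$c$ mismatch in the data can save only $O(c)$ lines. If the spread of resistances is bounded too, the fraction of lines saved vanishes with the relative error of the fit, uniformly in the feeder size. The bound on lines carries over to multiphase phasor data, but fails against AC meshes with unequal $r/x$ ratios when only active probing is used.
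\end{abstract}

\begin{IEEEkeywords}
Grid probing; identification; Kron reduction.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} operator who perturbs inverter injections and records the voltage response can learn the topology of a feeder~\cite{CK1,CK2}. When only the probing buses are metered, the data do not single out one network. Cavraro and Kekatos recover a \emph{reduced grid}, and point out that its meshed Kron reduction, as well as larger networks, explain the same measurements~\cite[Sec.~V]{CK1}. One of their reasons for preferring the reduced grid is its minimal number of nodes. That comparison is among radial networks, since the Kron reduction has fewer nodes still. An operator who is unsure that the grid is radial would rather count lines. \emph{Can a meshed network imitate a radial feeder while using fewer lines?}

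Earlier work restricts the competing networks. Among trees, uniqueness is classical~\cite{HY,Buneman}, and it underlies the recovery methods of \cite{Park,Yuan,Low}. The fewest buses needed to make a Kron-reduced feeder radial again are determined in~\cite{Mokhtari}. The strongest related results concern \emph{circular planar} networks, which can be drawn in a disk with their terminals on the boundary. Within that class, so-called critical networks have the fewest lines and are unique up to star--triangle moves~\cite{CGV,CIM}; see \cite{GK} for the case of trees. The proofs rely on the planar drawing. For unrestricted competitors, counting parameters gives a bound for almost all resistances, but for no particular feeder. Such a count can indeed fail at special values: the six-line complete graph on four buses is equivalent to a four-line star when its resistances are equal. To the best of our knowledge, the question above has not been addressed for arbitrary competitors and resistances.

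This paper makes three contributions, all for leaf-probed feeders and resistive competitors of arbitrary topology. First, it shows that the reduced grid has the fewest lines, and lists all networks that tie with it (Section~\ref{sec:exact}). The bound extends to multiphase phasor data. Second, it determines within a factor of four how lines trade against hidden buses, which interpolates between the reduced grid and its Kron reduction (Section~\ref{sec:hidden}). Third, it bounds the savings allowed by low-rank or small errors, in terms of the feeder's maximum degree and resistance spread (Section~\ref{sec:inexact}). Section~\ref{sec:examples} shows by example where the conclusions stop.

Two ideas are borrowed. The link between minors of a response matrix and disjoint paths is taken from \cite{CIM}, and its use for bounding the size of a network goes back to Valiant~\cite{Valiant}. The sampling step of Section~\ref{sec:hidden} is in the spirit of lower bounds on matrix rigidity~\cite{PV,SSS}, which have the same $n^2/h$ form.

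%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Modeling Preliminaries}\label{sec:model}
Consider a radial feeder with substation $0$ and a set $\Pb$ of $P\geq 1$ probing buses. The $n:=P+1$ buses in $\B:=\Pb\cup\{0\}$ are the \emph{terminals}. The setup is that of \cite[Sec.~V]{CK1}.

\begin{assumption}\label{as:leaves}
Every leaf of the feeder is a terminal, and voltages are known only at terminals.
\end{assumption}

All graphs below are finite and simple, and their edges are called lines. Nodes other than terminals are \emph{hidden} and form the set $\Hd$. Graphs are identified up to a relabeling of hidden nodes, and $\ell(\G)$ is the number of lines of $\G$. A \emph{network} is a connected graph containing $\B$, with a positive resistance $r_e$ on each line $e$. If $\bY$ is its Laplacian with weights $1/r_e$, its \emph{response matrix} is
\begin{equation}\label{eq:schur}
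\bL:=\bY_{\B\B}-\bY_{\B\Hd}\bY_{\Hd\Hd}^{-1}\bY_{\Hd\B}.
\end{equation}
Deleting the row and column of the substation from $\bL$ and inverting gives the \emph{probing matrix} of the network~\cite{DB}. For the feeder, this is the matrix $\bR_{\Pb\Pb}$ that probing measures under the linearized distribution flow model~\cite{CK1}. It will be written simply as $\bR$. Since $\bL$ is symmetric with zero row sums,
\begin{equation}\label{eq:LR}
\bL=\mathbf{E}^\top\bR^{-1}\mathbf{E},\qquad \mathbf{E}:=[\,-\mathbf{1}~~\mathbf{I}_P\,].
\end{equation}
A network \emph{fits} the data if its probing matrix is $\bR$, or equivalently if it has the response matrix of the feeder.

The \emph{reduced grid} $\G^r$ is obtained from the feeder by merging the lines in series at hidden buses of degree two. We keep the substation as one of its nodes. Its hidden nodes form the set $\I$, and each has degree at least three. Hence $\G^r$ has $L^r:=P+|\I|\leq 2n-3$ lines. It fits the data, and its resistances are determined by $\bR$~\cite{CK1,Buneman}. Throughout, $d\geq 3$ is an integer larger than the degree of every node of $\G^r$.

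A \emph{star--triangle move} deletes a hidden node of degree three and joins its neighbors pairwise. With the classical formulas, which are a bijection between positive triples of resistances, the move preserves $\bL$. A set $\Sb$ of hidden nodes of a tree $\T$ is \emph{admissible} if its members have degree three and are pairwise non-adjacent. Applying the move at every node of $\Sb$ gives a graph $\T^{\Sb}$ with $\ell(\T^{\Sb})=\ell(\T)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Routes Revealed by Probing}\label{sec:routes}
The analysis uses only one feature of the data, namely which sets of terminals can be joined by disjoint paths.

\begin{definition}\label{de:deficit}
A \emph{route} is a path between two distinct terminals whose interior nodes are hidden. For disjoint $\A,\C\subseteq\B$, let $\nu_\G(\A,\C)$ be the largest number of node-disjoint routes from $\A$ to $\C$ in $\G$. The pair $(\A,\C)$ is \emph{linked} in $\G$ if $|\A|=|\C|=\nu_\G(\A,\C)$. The \emph{deficit} of a graph $\G$ relative to a tree $\T$ with the same terminals is
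\[
\kappa(\T,\G):=\max\{|\A|-\nu_\G(\A,\C):(\A,\C)\text{ linked in }\T\}.
\]
\end{definition}

The empty pair is linked, so $\kappa\geq 0$. The next lemma is a special case of the determinant formula in \cite{CIM}. Its short proof is included because it will be reused.

\begin{lemma}\label{le:minor}
Let $\A$ and $\C$ be disjoint sets of terminals.
\begin{enumerate}
\item[(i)] In any network $\G$, it holds that $\rank\bL_{\A\C}\leq\nu_\G(\A,\C)$.
\item[(ii)] Suppose the network is a tree in which $(\A,\C)$ is linked. If $Q$ is the set of lines on the linking routes, and $\Hd'$ the set of hidden nodes off them, then
\begin{equation}\label{eq:det}
|\det\bL_{\A\C}|=\frac{\det\bY_{\Hd'\Hd'}}{\det\bY_{\Hd\Hd}}\prod_{e\in Q}\frac{1}{r_e}>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $|\A|=|\C|$, Schur's formula reads
\[
\det\bY_{\A\cup\Hd,\,\C\cup\Hd}=\pm\det\bY_{\Hd\Hd}\,\det\bL_{\A\C}.
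\]
A nonzero term in the expansion of the left side is a bijection $\pi:\A\cup\Hd\to\C\cup\Hd$ that sends each node to itself or to a neighbor. Iterating $\pi$ from the nodes of $\A$ traces $|\A|$ disjoint routes ending in $\C$, and $\pi$ permutes the remaining hidden nodes. Applying this to a largest nonsingular submatrix of $\bL_{\A\C}$ proves (i).

In a tree, these routes are determined by $(\A,\C)$. Indeed, a line is used exactly when one of its two sides contains more nodes of $\A$ than of $\C$, and it is then traversed away from that side. Only the permutation of $\Hd'$ is free, and summing over it gives \eqref{eq:det}.
\end{IEEEproof}

By Lemma~\ref{le:minor}, a network having the same response matrix as a tree has zero deficit relative to that tree.

Call a tree \emph{proper} if its terminals are exactly its leaves and its hidden nodes have degree at least three. A proper tree has at most $2n-3$ lines, and every two of its terminals are joined by a route. The neighbor of a leaf is called its \emph{parent}.

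The reduced grid can be made proper by \emph{padding}. At each terminal $b$ that is not a leaf of $\G^r$, attach a new line whose resistance is the smallest resistance $r_{\min}$ of $\G^r$. The far end of this line replaces $b$ as a terminal, and $b$ becomes hidden. The padded tree has degrees at most $d$. A competing network is padded at the same terminals. Both networks then gain the same number of lines. Both probing matrices also gain the same positive semidefinite term, since the current in each new line is fixed by the injections.

Two operations, justified in the appendix, shrink a proper tree and its competitor together. Terminals $i$ and $j$ are \emph{twins} if they have the same parent in $\T$, and in $\G$ they have degree one and the same hidden neighbor.

\begin{lemma}\label{le:shrink}
Let $\T$ be a proper tree with $n\geq 3$ terminals, and $\G$ any graph with the same terminals. Each of the following operations keeps $\T$ proper, and increases neither its maximum degree nor the deficit.
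\begin{enumerate}
\item[(i)] \emph{Removing a terminal $k$.} Delete $k$ from both graphs, and suppress its parent in $\T$ if that node is left with degree two. Denote the results by $\T-k$ and $\G-k$. The tree loses $w_k$ lines, where $w_k=2$ if the parent of $k$ had degree three, and $w_k=1$ otherwise.
\item[(ii)] \emph{Merging twins whose parent has degree three.} Delete the twins from both graphs. Declare their neighbor in $\T$ and their neighbor in $\G$ to be one new terminal. Both graphs lose two lines.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparsest Networks with Exact Data}\label{sec:exact}
The main result answers the question of Section~\ref{sec:intro}.

\begin{theorem}\label{th:exact}
Under Assumption~\ref{as:leaves}, every network that fits the data has at least $L^r$ lines. Those with exactly $L^r$ lines are the networks $(\G^r)^{\Sb}$ for admissible $\Sb\subseteq\I$, with the resistances given by the star--triangle formulas.
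\end{theorem}

A network with $h$ hidden buses and $c$ independent loops has $P+h+c$ lines. The bound therefore says that $h+c\geq|\I|$: \emph{a loop can stand in for at most one hidden junction.} Moreover, $\G^r$ is the only sparsest fit without triangles. Hence, on data from a radial feeder, the recursion of \cite[Alg.~2]{CK1} solves the sparsest-fit problem over all meshed networks as well.

Theorem~\ref{th:exact} rests on a statement about graphs alone, which is proved in the appendix.

\begin{proposition}\label{pr:exact}
Let $\T$ be a proper tree, and $\G$ a graph with the same terminals and no isolated hidden node. If $\kappa(\T,\G)=0$ and $\ell(\G)\leq\ell(\T)$, then $\G=\T^{\Sb}$ for an admissible $\Sb$. In particular, $\ell(\G)=\ell(\T)$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Let $\G$ fit the data with $\ell(\G)\leq L^r$. Pad $\G^r$ and $\G$ to get $\T$ and $\tilde\G$. They have the same response matrix, so $\kappa(\T,\tilde\G)=0$, and Proposition~\ref{pr:exact} yields $\tilde\G=\T^{\Sb}$.

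A terminal introduced by padding at $b$ has degree one in $\tilde\G$. Its parent in $\T$ is thus not in $\Sb$, and corresponds to the node $b$ of $\G$. Removing the padding gives $\G=(\G^r)^{\Sb}$ as graphs, with $\Sb\subseteq\I$. Undoing the moves at $\Sb$ produces resistances on the tree $\G^r$ that fit the data, and such resistances are unique. Conversely, every network $(\G^r)^{\Sb}$ fits the data with $L^r$ lines.
\end{IEEEproof}

The argument needs neither real nor symmetric parameters in the competitor. The next extension, proved in the appendix, lets the competitor contain shunts and phase shifters.

\begin{proposition}\label{pr:ac}
Let Assumption~\ref{as:leaves} hold for a shunt-free feeder with $q$ phases at every bus, whose $q\times q$ line admittances have positive definite Hermitian parts. Let $\G$ be a graph without isolated hidden nodes. Let $\bY$ be a complex matrix of $q\times q$ blocks that vanish for distinct non-adjacent nodes of $\G$, with $\bY_{\Hd\Hd}$ invertible. If \eqref{eq:schur} equals the Kron-reduced admittance matrix of the feeder, then $\ell(\G)\geq L^r$. Equality forces $\G$ to be one of the graphs $(\G^r)^{\Sb}$.
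\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparsest Networks with Few Hidden Buses}\label{sec:hidden}
The reduced grid has few lines but may have $P-1$ hidden buses. Its Kron reduction has no hidden buses but may have $\binom{n}{2}$ lines. In between lie the \emph{partial Kron reductions} $\K(\Sb)$, which retain an arbitrary set $\Sb\subseteq\I$ and eliminate the other hidden nodes. Call the connected components of $\I\setminus\Sb$ in $\G^r$ \emph{pieces}. The network $\K(\Sb)$ replaces each piece by a clique on its neighbors, and it fits the data~\cite{DB}. No other construction does much better.

\begin{theorem}\label{th:tradeoff}
Under Assumption~\ref{as:leaves}, suppose a network with $h$ hidden buses and $\ell$ lines fits the data. Then some partial Kron reduction of $\G^r$ has at most $4h$ hidden buses and at most $4\ell$ lines.
\end{theorem}

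Define a \emph{cluster} as a nonempty connected set of hidden nodes of $\G^r$, together with some terminals adjacent to it. Any two terminals of a cluster are joined by a route inside the cluster. Disjoint clusters give a lower bound on any fit.

\begin{lemma}\label{le:sample}
Consider node-disjoint clusters with $b_1,b_2,\ldots$ terminals. If a network with at most $h$ hidden buses and $\ell$ lines fits the data, then for every $\lambda>0$,
\begin{equation}\label{eq:sample}
\sum_a\min\left\{\lambda,\binom{b_a}{2}\right\}\leq\lambda h+\ell.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Ignore clusters with $b_a<2$. Select each cluster independently with probability $\theta_a:=\min\{1,\binom{b_a}{2}/\lambda\}$. In each selected cluster, draw an ordered pair of distinct terminals uniformly. Put the first in $\A$ and the second in $\C$. The pair $(\A,\C)$ is linked in $\G^r$, and hence in the fitting network. At most $h$ of the linking routes contain a hidden node. So at least $|\A|-h$ lines of the network join $\A$ to $\C$.

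A line between two terminals of cluster $a$ joins $\A$ to $\C$ with probability $\theta_a/\binom{b_a}{2}\leq1/\lambda$. For a line between terminals of different clusters $a$ and $a'$, the probability is $2(\theta_a/b_a)(\theta_{a'}/b_{a'})$. This is also at most $1/\lambda$, because $(\theta_a/b_a)^2\leq\theta_a/b_a^2\leq1/(2\lambda)$. For other lines it is zero. Taking expectations gives $\sum_a\theta_a-h\leq\ell/\lambda$.
\end{IEEEproof}

Algorithm~\ref{alg:sweep} chooses the buses to retain. It treats $\G^r$ as rooted at the substation.

\begin{algorithm}
\caption{Selecting the Hidden Buses to Retain}\label{alg:sweep}
\begin{algorithmic}[1]
\Require Reduced grid $\G^r$ and threshold $\lambda>0$.
\For{each $v\in\I$, children before parents,}
\State Let $\D_v$ consist of the probing children of $v$ and the members of $\D_u$ for all unmarked hidden children $u$.
\State Mark $v$ if $\binom{|\D_v|}{2}\geq\lambda$.
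\EndFor
\State Close the set of marked nodes under lowest common ancestors, and let $\Sb$ be the hidden nodes of the closure.
\Ensure The network $\K(\Sb)$.
\end{algorithmic}
\end{algorithm}

Suppose $m$ nodes are marked. We record three facts.

\emph{f1)} The sets $\D_v$ of marked nodes are the terminal sets of $m$ disjoint clusters. Each cluster contains $v$ and the unmarked hidden nodes through which $\D_v$ was collected. Closing under lowest common ancestors gives $|\Sb|\leq\max\{2m-1,0\}$.

\emph{f2)} Let piece $a$ have $t_a$ probing children. The pieces, with these children, form disjoint clusters. The children all lie in $\D_v$ for the top node $v$ of the piece. That node is unmarked, so $\binom{t_a}{2}<\lambda$.

\emph{f3)} A piece has one neighbor above it. It has at most one child in $\Sb$, since two would have their lowest common ancestor inside the piece. The lines of $\K(\Sb)$ are thus of three kinds. One line goes upwards from each node of $\Pb\cup\Sb$. At most $P$ lines join a probing child of a piece to its child in $\Sb$. The rest join two probing children of the same piece. Therefore,
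\begin{equation}\label{eq:count}
\ell(\K(\Sb))\leq 2P+|\Sb|+\sum_a\binom{t_a}{2}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:tradeoff}]
If $h=0$, the network has Laplacian $\bL$ and is $\K(\emptyset)$. Otherwise, run Algorithm~\ref{alg:sweep} with $\lambda=\ell/h$, so that the right side of \eqref{eq:sample} is $2\ell$. For the clusters in \emph{f1)}, Lemma~\ref{le:sample} gives $m\lambda\leq2\ell$. Hence $m\leq 2h$ and $|\Sb|\leq4h$. For the clusters in \emph{f2)}, it gives $\sum_a\binom{t_a}{2}\leq2\ell$. Finally, $2P+|\Sb|\leq2L^r\leq2\ell$ by Theorem~\ref{th:exact}, and \eqref{eq:count} completes the proof.
\end{IEEEproof}

For bounded degrees, the same facts give the trade-off in closed form, up to constants.

\begin{corollary}\label{co:tradeoff}
Let the terminals be exactly the leaves of $\G^r$, with $P\geq2$. The least number $\ell^\star(h)$ of lines in a fitting network with at most $h$ hidden buses satisfies
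\[
\max\left\{P,\frac{P^2}{16d^2(h+1)}\right\}\leq\ell^\star(h)\leq3P+\frac{P^2}{h+1}.
\]
\end{corollary}

\begin{IEEEproof}
Use $\lambda=\binom{s}{2}$ for an integer $s\geq2$, so that $v$ is marked when $|\D_v|\geq s$.

For the upper bound, take $s=\lceil2P/(h+1)\rceil+1$. Then $m\leq P/s<(h+1)/2$, and so $|\Sb|\leq h$. Also $\sum_a\binom{t_a}{2}\leq P(s-2)/2\leq P^2/(h+1)$. Now apply \eqref{eq:count} with $|\Sb|\leq P$.

For the lower bound, connectivity gives $\ell^\star(h)\geq P$, which suffices if $P<2d(h+1)$. Otherwise, take $s=\lfloor P/(2d(h+1))\rfloor+1$. Each marked node collects at most $d(s-1)$ probing buses, and at most $s-1$ buses are collected by no marked node. Thus $m\geq P/(d(s-1))-1\geq2h+1$. Lemma~\ref{le:sample} gives $\ell^\star(h)\geq(h+1)\binom{s}{2}\geq(h+1)s^2/4$, and $s>P/(2d(h+1))$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparsest Networks with Inexact Data}\label{sec:inexact}
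Closed tie switches and faulty meters alter $\bR$ by a matrix of low rank, whereas noise alters it by a small matrix. In either case, a competitor may have a positive deficit. The next result, proved in the appendix, limits what it can gain.

\begin{proposition}\label{pr:robust}
Let $\T$ be a proper tree with degrees at most $d$, where $d\geq3$. Every graph $\G$ with the same terminals satisfies
\[
\ell(\G)\geq\ell(\T)-19d\,\kappa(\T,\G).
\]
\end{proposition}

Let $\rho\geq1$ be the geometric mean of $r_e/r_{\min}$ over the lines of $\G^r$. It measures the spread of the resistances.

\begin{theorem}\label{th:robust}
Under Assumption~\ref{as:leaves}, consider any network with $\ell$ lines and probing matrix $\hat\bR$.
\begin{enumerate}
\item[(i)] If $\rank(\hat\bR-\bR)\leq c$, then $\ell\geq L^r-19dc$.
\item[(ii)] If $(1-\epsilon)\bR\preceq\hat\bR\preceq(1+\epsilon)\bR$ with $0<\epsilon<1/2$, then
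\begin{equation}\label{eq:noisy}
\ell\geq L^r-19d\left\lfloor\frac{L^r\log(3\rho)}{\log(1/(2\epsilon))}\right\rfloor.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The case $n=2$ is trivial, so let $n\geq3$. Pad both networks. This adds the same positive semidefinite matrix to $\bR$ and $\hat\bR$, and so preserves both hypotheses. Let $\bL$ and $\hat\bL$ be the padded response matrices, and let $(\A,\C)$ attain the deficit $\kappa$. By Lemma~\ref{le:minor}, the matrix $\bL_{\A\C}$ is nonsingular, while $\rank\hat\bL_{\A\C}\leq|\A|-\kappa$. In view of Proposition~\ref{pr:robust}, it suffices to bound $\kappa$.

For (i), equation \eqref{eq:LR} shows that $\rank(\hat\bL-\bL)\leq c$. Hence $\kappa\leq c$.

For (ii), choose units so that $r_{\min}=1$. In the padded tree, $\bY_{\B\B}$ is diagonal with entries at most one, so $\mathbf{0}\preceq\bL\preceq\bY_{\B\B}\preceq\mathbf{I}$. From \eqref{eq:LR} we get $-\epsilon\bL\preceq\hat\bL-\bL\preceq2\epsilon\bL$, and thus $\|\hat\bL-\bL\|_2\leq2\epsilon$. Consequently, $\bL_{\A\C}$ has $\kappa$ singular values no larger than $2\epsilon$, and its other singular values are at most one. This gives $|\det\bL_{\A\C}|\leq(2\epsilon)^\kappa$.

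On the other hand, the Hadamard--Fischer inequality yields
\[
\frac{\det\bY_{\Hd\Hd}}{\det\bY_{\Hd'\Hd'}}\leq\prod_{v\in\Hd\setminus\Hd'}Y_{vv}\leq\prod_{v\in\Hd}\deg v\leq3^{n-2}.
\]
The last step uses $\deg v\leq3^{\deg v-2}$ and $\sum_{v\in\Hd}(\deg v-2)=n-2$. All resistances are at least one, and their product is $\rho^{L^r}$. Since $n-2\leq L^r$, formula \eqref{eq:det} gives $|\det\bL_{\A\C}|\geq(3\rho)^{-L^r}$. Comparing the two estimates bounds the integer $\kappa$ by the floor in \eqref{eq:noisy}.
\end{IEEEproof}

For fixed $d$ and $\rho$, the fraction of lines that can be saved is $O(1/\log(1/\epsilon))$, whatever the size of the feeder. This is a qualitative guarantee: the constants are far too large to serve as a meter specification.

Part (i) also applies when the actual grid is meshed. It shows that a grid with few loops is nearly its own sparsest equivalent, for all resistances.

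\begin{corollary}\label{co:meshed}
Let a network $\G$ have $c$ independent loops, degrees below $d$, and no hidden node of degree less than three. Every network with the same probing matrix has at least $\ell(\G)-(19d+3)c$ lines.
\end{corollary}

\begin{IEEEproof}
Delete $c$ lines to obtain a spanning tree. This changes the Laplacian, and hence the probing matrix, by a matrix of rank at most $c$. Next, prune hidden leaves and suppress hidden nodes of degree two, which does not affect the probing matrix. The sum of $\max\{3-\deg v,0\}$ over hidden nodes is at most $2c$ in the spanning tree, and it drops with each such step. Each step removes one line, so the resulting reduced grid has $L^r\geq\ell(\G)-3c$. Apply Theorem~\ref{th:robust}-(i).
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
Two exact calculations mark the limits of the results. Both use the five-line feeder in which terminals $0$ and $3$ attach to one hidden bus, terminals $1$ and $2$ attach to another, and a middle line joins the hidden buses. The competitor is the four-line ring $0$--$1$--$2$--$3$--$0$. Its lines $01$ and $23$ have impedance $z$, and its lines $12$ and $30$ have impedance $z'$. For $i\leq j$, the entry $Z_{ij}$ of its impedance matrix is the product of the impedances of the arcs $0\to i$ and $j\to0$, divided by $2(z+z')$.

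\emph{The spread of resistances matters.} Take $z=M>4$ and $z'=1$. Give the outer lines of the feeder resistance $r_{\min}=M/(2M+2)$, and its middle line resistance $Mr_{\min}$. Then
\[
\hat\bR-\bR=\frac{r_{\min}}{M}\,\mathbf{u}\mathbf{u}^\top,\qquad\mathbf{u}:=[0~1~1]^\top.
\]
Since $\bR\succeq r_{\min}\mathbf{I}$, the ring saves one line in five at relative error $2/M$. Thus $\rho$ cannot be dropped from \eqref{eq:noisy}. Likewise, no fixed fraction of $r_{\min}$ is a safe entrywise tolerance for the bound of Theorem~\ref{th:exact}. This contrasts with the recovery of level sets in \cite[Sec.~VI]{CK1}, where $r_{\min}/4$ suffices.

\emph{Active probing alone can be misled by an AC mesh.} Take $z=3+\mathrm{j}$ and $z'=1+2\mathrm{j}$. The impedance matrix of the ring is
\[
\mathbf{Z}=\frac12\begin{bmatrix}4&3&1\\3&4&1\\1&1&2\end{bmatrix}
+\frac{\mathrm{j}}{2}\begin{bmatrix}2&1&1\\1&3&2\\1&2&3\end{bmatrix}.
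\]
Upon linearizing at the flat profile, active probing of a meshed grid measures the real part of $\mathbf{Z}$~\cite{BZ}. This real part is exactly the probing matrix of the five-line feeder with outer resistances $1/2$ and middle resistance $1$. Hence Theorem~\ref{th:exact} fails for competitors with unequal $r/x$ ratios if only active probing is used. By Proposition~\ref{pr:ac}, no such saving is possible once the full complex matrix is matched.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}
The reduced grid of a leaf-probed feeder can be singled out without presuming radiality. Among all resistive networks fitting the data, it has the fewest lines, and it is the only triangle-free network with that many. Its partial Kron reductions are within a factor of four of the best trade-off between lines and hidden buses. Whether they are exactly optimal is left open. So are the best constants in Theorem~\ref{th:robust}, and the question of which meshed grids are exactly their own sparsest equivalents for all resistances.

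%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\emph{Proof of Lemma~\ref{le:shrink}.} Only the claim on the deficit needs proof. For (i), a pair linked in $\T-k$ is linked in $\T$, and routes of $\G$ between other terminals never visit $k$.

For (ii), let $i$ and $j$ be the twins, $u$ the new terminal, and $(\T',\G')$ the new graphs. Let $(\A,\C)$ be linked in $\T'$.

Suppose $u\notin\A\cup\C$. Then $(\A\cup\{i\},\C\cup\{j\})$ is linked in $\T$. Among disjoint routes for this larger pair in $\G$, at most one visits $u$. The others are routes from $\A$ to $\C$ in $\G'$. So the shortfall $|\A|-\nu_{\G'}(\A,\C)$ is at most $\kappa(\T,\G)$.

Suppose $u\in\A$; the case $u\in\C$ is symmetric. Replacing $u$ by $i$ gives a pair linked in $\T$. Take disjoint routes for this pair in $\G$. If one of them visits $u$, keep only its part from $u$ onwards. This gives equally many disjoint routes from $\A$ to $\C$ in $\G'$, and the same bound follows.\hfill$\blacksquare$

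\medskip
\emph{Proof of Proposition~\ref{pr:exact}.} We use induction on $n+\ell(\G)$. Zero deficit implies that every two terminals are joined by a route in $\G$. This settles $n=2$, so let $n\geq3$.

No hidden node of $\G$ has degree one. Otherwise, delete it together with any hidden node that becomes isolated. The result has zero deficit and fewer lines than $\T$, contrary to the induction hypothesis.

\emph{Case I: All terminals have degree one in $\G$.} Since $n\geq3$ and all pairs are joined by routes, the neighbors of the terminals are hidden, and lie in one connected component of the hidden subgraph. If these neighbors were distinct, we would have $\ell(\G)\geq n+(n-1)>\ell(\T)$. So two terminals $i$ and $j$ share a neighbor $u$.

Suppose they had different parents in $\T$. Leaving the $i$--$j$ path at these parents, we would find disjoint routes from $i$ and $j$ to two other terminals. In $\G$, all routes from $i$ or $j$ visit $u$, which is a contradiction. Hence $i$ and $j$ are twins; let $p$ be their parent.

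If $p$ has degree three, merge the twins. By induction, the new graphs satisfy $\G'=(\T')^{\Sb}$, and restoring the twins gives $\G=\T^{\Sb}$. If $p$ has larger degree, remove $j$, which costs each graph one line. By induction, $\G-j=(\T-j)^{\Sb}$. As $i$ has degree one in this graph, $p\notin\Sb$ and $u=p$. Again $\G=\T^{\Sb}$.

\emph{Case II: Some terminal $k$ has degree at least two in $\G$.} The graph $\G-k$ has no isolated hidden node, and
\[
\ell(\G-k)\leq\ell(\T)-2\leq\ell(\T-k).
\]
By induction, $\G-k=(\T')^{\Sb}$ with $\T':=\T-k$, and both inequalities are tight. So $k$ has exactly two neighbors $x$ and $y$ in $\G$, and they are nodes of $\T'$ outside $\Sb$. Also, the parent $p$ of $k$ in $\T$ has degree three. We view $p$ as the midpoint of a line $e$ of $\T'$. It suffices to show that $e=xy$, for then $\Sb\cup\{p\}$ is admissible and $\G=\T^{\Sb\cup\{p\}}$.

Let $\G^*$ be the tree $\T'$ with $k$ joined to $x$ and $y$. It arises from $\G$ by turning the triangles of $\Sb$ back into stars. Among disjoint routes, at most one uses lines of a given triangle, and that route can be diverted through the center of the star. Hence $\kappa(\T,\G^*)=0$.

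If $x$ and $y$ are both terminals, then $k$ has routes to no other terminal. Thus $n=3$ and $e=xy$. We may therefore assume that $x$ is hidden. The \emph{branches} at a hidden node of $\T'$ are the components left by its deletion. There are at least three, and each contains a terminal. The point $p$ is assigned to the branch in its direction.

Suppose $p$ and $y$ lie in different branches at $x$. Choose terminals $t_1$, $t_2$, and $t_3$ in the branch of $p$, the branch of $y$, and a third branch, respectively. The routes $t_1$--$k$ and $t_3$--$t_2$ are disjoint in $\T$. In $\G^*$, every route from $\{t_1,t_3\}$ to $\{k,t_2\}$ visits $x$, because the branches of $t_1$ and $t_3$ contain no neighbor of $k$. This contradicts zero deficit. So $p$ lies in the branch of $y$ at $x$. If $y$ is hidden, then by symmetry $p$ also lies in the branch of $x$ at $y$.

If $x$ and $y$ are adjacent in $\T'$, it follows that $e=xy$. Suppose they are not. The $x$--$y$ path then has an interior hidden node, and leaving the path there we reach a terminal $t\neq y$. The route $k$--$t$ of $\T$ avoids $x$ and $y$. Choose terminals $x_1$ and $x_2$ in two different branches at $x$, neither containing $y$.

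If $y$ is a terminal, the routes $k$--$t$ and $x_1$--$x_2$ are disjoint in $\T$. Yet every route of $\G^*$ from $\{k,x_1\}$ to $\{t,x_2\}$ visits $x$. If $y$ is hidden, choose $y_1$ and $y_2$ in two different branches at $y$, neither containing $x$. The routes $k$--$t$, $x_1$--$x_2$, and $y_1$--$y_2$ are disjoint in $\T$. Yet every route of $\G^*$ from $\{k,x_1,y_1\}$ to $\{t,x_2,y_2\}$ visits $x$ or $y$. Both cases contradict zero deficit.\hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{pr:ac}.} Merging lines in series preserves positive definiteness of the Hermitian parts, so the feeder may be replaced by $\G^r$. Pad both sides with lines of identity admittance, and let $\B'$ be the set of padded terminals. The enlarged hidden block of either side is invertible exactly when $\bL_{\B'\B'}+\mathbf{I}$ is. This holds for the tree, whose hidden block has a positive definite Hermitian part. By the quotient formula for Schur complements, the padded responses depend only on $\bL$, and so they agree. It remains to show that the deficit is zero, after which the proof of Theorem~\ref{th:exact} applies to the graphs.

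A nonzero term in the scalar expansion of $\det\bY_{\A\cup\Hd,\,\C\cup\Hd}$ defines a $q$-regular bipartite multigraph between block rows and block columns. By K\H{o}nig's theorem, this multigraph splits into $q$ bijections $\pi$ of the kind used in Lemma~\ref{le:minor}. Hence $(\A,\C)$ is linked in any graph for which $\bL_{\A\C}$ is nonsingular.

Now let $(\A,\C)$ be linked in the tree. Every such $\pi$ follows the unique linking routes and permutes $\Hd'$. All other blocks can thus be set to zero without changing the determinant. Up to sign, the determinant is then $\det\bY_{\Hd'\Hd'}$ times the determinants of the line admittances along the routes. All these matrices have positive definite Hermitian parts, so $\bL_{\A\C}$ is nonsingular.\hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{pr:robust}.} While $n\geq3$, remove any terminal $k$ whose degree in $\G$ is at least $w_k$, and merge any twins whose parent has degree three. These steps do not decrease $\ell(\T)-\ell(\G)$ and do not increase $\kappa$. It therefore suffices to treat the final pair of graphs. If $n=2$, then $\ell(\T)=1$, and either $\ell(\G)\geq1$ or $\kappa=1$.

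Otherwise, every terminal has degree at most one in $\G$. Those of degree one have parents of degree three in $\T$, and there are no twins. Call a hidden node of $\G$ a \emph{host} if it is adjacent to a terminal. Let $g$ be the number of hosts, $n_1$ the number of terminals adjacent to hosts, and $\gamma$ the number of components of $\G$ containing terminals. Then $\ell(\G)\geq n+g-\gamma$. A terminal without a host lies in a component with at most two terminals, so $n-n_1\leq2\gamma$. Using $\ell(\T)\leq2n-3$, we obtain
\begin{equation}\label{eq:gap}
\ell(\T)-\ell(\G)\leq3(\gamma-1)+(n_1-g).
\end{equation}
We bound the two terms separately.

\emph{Components.} Pick one terminal from each of the $\gamma$ components, and root $\T$ at a picked terminal. Repeatedly take a lowest node whose remaining subtree contains at least two picked terminals. Join two of them by a route, and discard that subtree. Each step discards at most $d-1$ picked terminals, and at most one is left at the end. This yields at least $(\gamma-1)/(d-1)$ disjoint routes in $\T$. No two of their ends are connected in $\G$. Hence $\gamma-1\leq(d-1)\kappa$.

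\emph{Shared hosts.} Group the terminals of each host into disjoint couples, leaving at most one over. This gives $s\geq(n_1-g)/2$ couples. The two members of a couple have distinct parents of degree three in $\T$.

Draw $\T$ in the plane, and call the $n$ routes between cyclically consecutive leaves \emph{boundary routes}. Every node lies on at most $d$ of them. For a couple $\{i,j\}$, the two boundary routes starting at $i$ leave its parent along different lines. Assign to $i$ the one that leads away from $j$, and to $j$ the one that leads away from $i$. These two routes are disjoint.

Each boundary route is assigned at most twice, so every node lies on at most $2d$ of the $2s$ assigned routes. If two routes in a rooted tree meet, the top node of one lies on the other. Hence at most $2s(2d-1)$ pairs of assigned routes meet. Say that two couples \emph{conflict} if a route of one meets a route of the other. The conflict graph has average degree at most $8d-4$. By Tur\'an's theorem, it has an independent set of $s'\geq s/(8d-3)$ couples.

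Let $\A$ consist of the $2s'$ members of these couples, and $\C$ of the other ends of their routes. The pair $(\A,\C)$ is linked in $\T$. In $\G$, every route from $\A$ visits one of at most $s'$ hosts. Thus $\kappa\geq s'$, and so $n_1-g\leq2(8d-3)\kappa$.

Substituting both bounds into \eqref{eq:gap} gives $\ell(\T)-\ell(\G)\leq(19d-9)\kappa$.\hfill$\blacksquare$

\end{document}
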